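# On the Determination of Microscopic Dirac Spectra by Finite-Volume Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the microscopic Dirac spectrum is fixed by the partition functions. Consider any probability law for $N$ eigenvalues whose partition functions, with up to $n_N$ quarks and up to a fixed number $k$ of bosonic (ghost) quarks, coincide exactly at all masses with those of a chiral Gaussian ensemble. We allow every Dyson index $\beta>0$, every topological charge, and $N_f$ dynamical flavors of arbitrary masses, with $n_N\ge N_f+k$. We prove that the microscopic $\ell$-point correlator is forced to be the random matrix one if and only if $\ell\le k$ or $n_N/N\to\infty$. In particular, the Leutwyler–Smilga partition functions, taken for all numbers of flavors together, do not determine the microscopic spectral density. With $O(N)$ quarks, no fixed number of ghosts determines the distribution of the smallest eigenvalue. The counterexamples are explicit and satisfy all the massive sum rules. They are eigenvalue ensembles, and we do not claim that they come from gauge theories.

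## 1. Introduction

When chiral symmetry is spontaneously broken, the finite-volume partition function of QCD with very light quarks reduces to an integral over constant Goldstone fields. Leutwyler and Smilga deduced from this a family of sum rules for the smallest eigenvalues of the Dirac operator [2]. Chiral random matrix theory reproduces these partition functions, with Dyson index $\beta=1,2$ or $4$ according to the gauge group and the representation [3, 4]. It also predicts much more, namely all the microscopic spectral correlators.

These predictions are by now well understood. For massive quarks at $\beta=1$ and $\beta=4$ the correlators were computed in [5], and by Abild-Pedersen and Vernizzi [1] for arbitrary masses and topological charge. Hard-edge universality has been proved for large classes of weights [6, 7, 8]. All this work assumes that the eigenvalues form a logarithmic gas. The effective theory supplies no such structure. It supplies averages of products of fermion determinants.

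It is therefore a basic question whether the partition functions alone imply the random matrix spectrum. There are reasons to hope so. Damgaard [9], and Akemann and Damgaard [10], expressed the correlators through partition functions with additional quarks of imaginary mass. The same mechanism appears in [1], where the unitary kernel is an orthogonal polynomial with one more flavor, and the conclusions of that paper mention the partition functions as an alternative route to the correlators. These identities, however, are derived inside the matrix model.

There are also reasons for doubt. The replica continuation in the number of flavors has long been known to be ambiguous [11], and its exact versions rely on an additional integrable structure [12]. Ghost quarks were added to the effective theory because the sum rules were thought to be insufficient [13]. We know of no theorem that decides the matter.

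In this paper we give a sharp answer, for every $\beta>0$ and arbitrary masses. Suppose that an ensemble of $N$ eigenvalues has exactly the Gaussian partition functions, with up to $n_N$ quarks and $k$ ghosts, where $k$ is fixed. The standard argument shows that the ghosts fix the correlators up to order $k$. We prove that no higher correlator is fixed unless the number of quarks is much larger than the number of eigenvalues, and that in this case the whole microscopic spectrum is fixed. In QCD the number of flavors stays fixed while the volume grows, so the physical regime is on the negative side of this threshold.

The main step is an explicit bounded function of the spectrum which is orthogonal to all the determinants in question and which survives the microscopic limit. It is obtained by continuing the Vandermonde factor analytically in one eigenvalue at a time. Constructing functions with vanishing moments by contour integration goes back to Stieltjes, and our positive result uses polynomial approximation in the spirit of the Chebyshev–Markov–Stieltjes inequalities [14]. The closest earlier result that we know concerns the unitary group. There is a lattice-supported alternative to the circular unitary ensemble [15] which shares its low moments of characteristic polynomials [16]. The examples of Section 7 are hard-edge relatives of that ensemble.

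The paper is organized as follows. Section 2 defines the ensembles and states the main theorems. Section 3 proves the positive results. In Section 4 we construct the orthogonal functions, in Section 5 the deformed ensembles, and in Section 6 their microscopic limit. Section 7 gives more drastic examples for $\beta=1,2,4$. Estimates on the Gaussian ensembles are proved in two appendices.

Two restrictions should be kept in mind. The positive results need exact equality of the partition functions at finite $N$. The negative results concern what follows from the partition functions, and they are not evidence against the random matrix description of QCD.

## 2. Chiral ensembles

Let $\pm i\xi_j$ be the nonzero Dirac eigenvalues in microscopic units, and put $x_j=\xi_j^2$. The quenched chiral Gaussian ensemble $P_N$ is the law on $0<x_1\le\dots\le x_N$ with density proportional to

$$
|\Delta(x)|^\beta\prod_{j=1}^N w(x_j),\qquad w(x)=x^\alpha e^{-\kappa x},\qquad \kappa=\frac{\beta}{8N}. \tag{2.1}
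$$

Here $\Delta$ is the Vandermonde determinant. We allow any $\beta>0$ and $\alpha>-1$. Topological charge $\nu$ corresponds to $\alpha=\beta(|\nu|+1)/2-1$, and $x=4N^2\lambda$ in the variable of [1].

By an *ensemble* we mean any probability law $P'$ on the same set. For $\beta=1,2,4$ it can be realized as a chiral matrix ensemble, by taking singular values $\xi_j$ and independent Haar-distributed singular vectors. Its partition functions with $r$ quarks and $s$ ghosts are

$$
Z'(m_1,\dots,m_r\,|\,M_1,\dots,M_s)=E'\prod_{j=1}^N\frac{\prod_{f=1}^r(x_j+m_f^2)}{\prod_{g=1}^s(x_j+M_g^2)} . \tag{2.2}
$$

We have dropped the explicit powers of the masses that come from zero modes. Unprimed symbols refer to $P_N$.

We say that $P'$ *matches $P_N$ to order $(n,k)$* if $Z'=Z$ for all $r\le n$, $s\le k$, $m_f\ge0$ and $M_g>0$. Both sides are polynomials in the $m_f^2$, so the equality extends to complex $m_f$. By polarization, the products $\prod_jF(x_j)$ with $\deg F\le n$ span the symmetric polynomials of degree at most $n$ in each variable. Matching therefore implies

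$$
E'\varphi=E\varphi\quad\text{for every symmetric polynomial }\varphi\text{ of degree}\le n\text{ in each variable}. \tag{2.3}
$$

Given $N_f\ge0$ dynamical flavors with masses $\mu_f\ge0$, the unquenched ensemble is

$$
P'_\mu=\frac1{Z'(\mu)}\prod_{j}\prod_{f=1}^{N_f}(x_j+\mu_f^2)\;P' . \tag{2.4}
$$

Its $\ell$-point correlator is

$$
R'_\ell(\Psi)=E'_\mu\sum_{j_1,\dots,j_\ell\ \text{distinct}}\Psi(x_{j_1},\dots,x_{j_\ell}),\qquad \Psi\in C_c([0,\infty)^\ell).
$$

We shall often use the statistic

$$
u(z)=\sum_j\frac{z}{x_j+z},\qquad z>0,
$$

which is proportional to the valence condensate at mass $\sqrt z$. Convergence of ensembles means convergence in law of $(x_1,\dots,x_J)$ for every $J$.

The following facts about the Gaussian ensembles are proved in the appendices.

**Lemma 1.** *Fix $\beta$, $\alpha$, $N_f$ and $\mu$.*

*(a) Under $P_{N,\mu}$, for all $N$, all $z>0$ and all integers $p\ge2$,*
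$$\|u(z)\|_p\le 1+2/\beta+\sqrt{2p/\beta+z/4}.$$

*(b) There is a constant $a_0$, depending only on $\beta$, such that for large $N$ we have $P_{N,\mu}(x_N>t)\le e^{-\kappa t/2}$ for all $t\ge a_0N^2$.*

*(c) $P_{N,\mu}$ converges to a law $\mathcal B_\mu$ on sequences $0<x_1<x_2<\dots$ with $\sum_j1/x_j<\infty$. The convergence holds jointly with that of $\sum_jf(x_j)$, for any $f$ which is continuous on $(0,\infty)$ and $O(1/x)$ at infinity.*

*(d) If $J_1<\dots<J_\ell$ are disjoint closed intervals of positive length in $(0,1)$, then*
$$\mathcal B_\mu(x_1\in J_1,\dots,x_\ell\in J_\ell,\ x_{\ell+1}\ge2)>0.$$

The law $\mathcal B_\mu$ is the massive microscopic spectrum of random matrix theory. Our main result says when the partition functions force it.

**Theorem 1.** *Fix $\beta>0$, $\alpha>-1$, $N_f\ge0$, masses $\mu_f\ge0$ and an integer $k\ge0$. Let $n_N\ge N_f+k$ be integers, and consider sequences of ensembles $P'_N$ which match $P_N$ to order $(n_N,k)$.*

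*(i) For every such sequence, $R'_\ell=R_\ell$ for all $\ell\le k$.*

*(ii) If $n_N/N\to\infty$, then for every such sequence $R'_\ell(\Psi)-R_\ell(\Psi)\to0$ for all $\ell$ and $\Psi$, and $P'_{N,\mu}$ converges to $\mathcal B_\mu$.*

*(iii) If $n_N/N$ does not tend to infinity, then for every $\ell>k$ there is such a sequence for which, along a subsequence, both the $\ell$-point correlator and the law of $x_1$ converge to limits different from the Gaussian ones.*

Part (iii) comes from a single deformation which works for all dynamical flavors at once.

**Theorem 2.** *Fix $\beta>0$, $\alpha>-1$, $\ell\ge1$ and $\Lambda\ge1$. There are symmetric functions $h_N$ for $N>\ell$, and a function $h$ of infinite sequences, all bounded by $1/2$, with the following properties.*

*(i) $P'_N=(1+h_N)P_N$ is an ensemble, and it matches $P_N$ to order $(\Lambda N,\ell-1)$.*

*(ii) For every $N_f$ and all $\mu_f\ge0$, $P'_{N,\mu}$ converges to $(1+h)\mathcal B_\mu$, together with its correlators. The correlators of this limit of order less than $\ell$ are those of $\mathcal B_\mu$. Its $\ell$-point correlator and its law of $x_1$ are not.*

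*(iii) Let $\mathcal B_0$ be the Gaussian limit with $N_f$ massless flavors. Then $(1+h)\mathcal B_0$ satisfies all the massive sum rules:*

$$
\int\prod_{f=1}^{N_f}\prod_{j\ge1}\Big(1+\frac{\mu_f^2}{x_j}\Big)(1+h)\,d\mathcal B_0=\lim_{N\to\infty}\frac{Z(\mu_1,\dots,\mu_{N_f})}{Z(0,\dots,0)} . \tag{2.5}
$$

For $\beta=1,2,4$ the right-hand side of (2.5) is the normalized finite-volume partition function of the effective theory [3, 4, 5]. The case $\ell=1$ thus gives a different microscopic spectral density with the same Leutwyler–Smilga partition functions for every $N_f$.

## 3. Spectral correlation functions from partition functions

In this section we prove parts (i) and (ii) of Theorem 1.

Consider the random measure $\omega=\sum_j\delta_{x_j}/(1+x_j)$ on the compact interval $[0,\infty]$. Then $u(z)$ is the integral of $z(1+x)/(x+z)$ against $\omega$. By uniqueness of the Stieltjes transform, these functions span a dense subspace of $C[0,\infty]$. Moreover $R_\ell(\Psi)$ is a finite combination of integrals of continuous functions against the measures $E_\mu\,\omega^{\otimes p}$ with $p\le\ell$. It is therefore enough to compare the moments

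$$
E'_\mu\,u(z_1)\cdots u(z_p)\qquad\text{and}\qquad E_\mu\,u(z_1)\cdots u(z_p). \tag{3.1}
$$

**Ghost quarks.** This is the argument of [13]. Let $p\le k$. Add to the dynamical flavors $p$ ghosts with $M_i^2=z_i$ and $p$ quarks, and apply $z_i\,\partial/\partial m_i^2$ at $m_i^2=z_i$ for each $i$. After division by $Z'(\mu)=Z(\mu)$, this produces (3.1). The two moments are equal, which proves (i).

**Many quarks.** Now assume $n_N/N\to\infty$ and fix $p$. Put

$$
d=\Big\lfloor\frac{n_N-N_f}{4p}\Big\rfloor,\qquad b=\frac{512\,p}{\beta}\,Nd ,
$$

so that $d/N\to\infty$. With $T_{2d+1}$ the Chebyshev polynomial, define for fixed $z>0$

$$
S(x)=\frac{T_{2d+1}(\sqrt{x/b})}{\sqrt{x/b}},\qquad \rho(x)=\frac{S(x)}{S(-z)} .
$$

These are polynomials of degree $d$. Since $\rho(-z)=1$, the two sums

$$
U=\sum_j\frac{z\,(1-\rho(x_j)^2)}{x_j+z},\qquad \mathcal E=\sum_j\rho(x_j)^2
$$

are symmetric polynomials of degree at most $2d$ in each variable. For every configuration,

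$$
|u(z)-U|\le\mathcal E . \tag{3.2}
$$

We claim that $\|\mathcal E\|_{2p}\to0$ under $P_{N,\mu}$. We have

$$
|S(-z)|=\sqrt{b/z}\,\sinh\tau,\qquad \tau=(2d+1)\operatorname{arcsinh}\sqrt{z/b}.
$$

Here $\tau^2\sim(2d+1)^2z/b$, which is of order $d/N$ and tends to infinity. On $[0,b]$ we have $|S(x)|\le\min(\sqrt{b/x},\,2d+1)$. Hence

$$
\rho(x)^2\le\varepsilon_N\frac z{x+z}\quad(0\le x\le b),\qquad \varepsilon_N=\frac{1+(2d+1)^2z/b}{\sinh^2\tau}\to0 .
$$

For $x>b$ we have $|S(x)|\le2(4x/b)^d$, while $|S(-z)|\ge1$. By the choice of $b$,

$$
\rho(x)^2\le4e^{8dx/b}=4e^{\kappa x/(8p)}\quad(x>b).
$$

For large $N$ we have $b\ge a_0N^2$, so Lemma 1(b) gives $E_\mu[e^{\kappa x_N/4}1_{x_N>b}]\le2e^{-\kappa b/4}=2e^{-16pd}$. Therefore

$$
\|\mathcal E\|_{2p}\le\varepsilon_N\|u(z)\|_{2p}+8Ne^{-8d}\longrightarrow0 .
$$

By (3.2) and Lemma 1(a), $\|U\|_{2p}$ stays bounded.

Make this construction for each of $z_1,\dots,z_p$. After multiplication by the dynamical determinants, the polynomials $U_i^{2p}$, $\mathcal E_i^{2p}$ and $U_1\cdots U_p$ have degree at most $4pd+N_f\le n_N$ in each variable. By (2.3), they have the same expectations under $P'_{N,\mu}$ and $P_{N,\mu}$.

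In particular, the two norm bounds just proved also hold under $P'_{N,\mu}$. By (3.2) and Hölder's inequality, both moments in (3.1) differ by $o(1)$ from the common value of $E_\mu\,U_1\cdots U_p$. This proves the statement about correlators.

By Lemma 1(a) and (c), the common limits are the joint moments of the $u(z_i)$ under $\mathcal B_\mu$. They satisfy Carleman's condition, so the $u(z_i)$ converge jointly in law under $P'_{N,\mu}$. Hence $\omega$ converges in law to its distribution under $\mathcal B_\mu$, and so do the lowest eigenvalues. This proves (ii). $\square$

## 4. Orthogonal functions in the field of the other eigenvalues

We now fix $\ell$ and $\Lambda$ and begin the proof of Theorem 2. Put

$$
K=\lceil\beta/2\rceil,\qquad L=\lceil\Lambda N\rceil+2K\ell+2,\qquad a=a_0N^2 .
$$

Parametrize $[0,a]$ by $x=a\sin^2(\theta/2)$ with $0\le\theta\le\pi$, and write $\zeta=e^{i\theta}$. Define

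$$
g_N(x)=\frac{\exp\big(i\big[(L+\beta(N-\ell)+\alpha)\,\theta+\tfrac12\kappa a\sin\theta-\pi\alpha\big]\big)}{(1+N-N\zeta)^{4\ell}} , \tag{4.1}
$$

and set $g_N(x)=0$ for $x>a$. Since $|1+N-N\zeta|^2=1+4N(N+1)x/a$, we have

$$
|g_N(x)|\le(1+4x/a_0)^{-2\ell}. \tag{4.2}
$$

Let $y=(y_1,\dots,y_{N-\ell})$ be points of $(0,a)$, and let $n_y(x)$ be the number of them that lie below $x$. We introduce the real function

$$
v_y(x)=\operatorname{Im}\big[g_N(x)\,e^{-i\pi\beta n_y(x)}\big]\;w(x)\prod_j|x-y_j|^\beta . \tag{4.3}
$$

It is the weight felt by one eigenvalue in the field of the $y_j$, multiplied by a bounded oscillating factor.

**Lemma 2.** *For every such $y$ and every polynomial $q$ of degree at most $L-2$,*

$$
\int_0^\infty v_y(x)\,q(x)\,dx=0 .
$$

*Proof.* Write $y_j=a\sin^2(\phi_j/2)$. In the unit disc consider

$$
G(\zeta)=\zeta^L\,(1-\zeta)^{2\alpha}\,e^{\kappa a(\zeta-1)/2}\,(1+N-N\zeta)^{-4\ell}\prod_j(1-2\zeta\cos\phi_j+\zeta^2)^\beta ,
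$$

with the branches that equal $1$ at the origin. This function is analytic and has real Taylor coefficients. On the upper half of the unit circle,

$$
(1-\zeta)^{2\alpha}=(4x/a)^\alpha e^{i\alpha(\theta-\pi)},\qquad e^{\kappa a(\zeta-1)/2}=e^{-\kappa x}e^{i\kappa a\sin\theta/2}.
$$

Also $1-2\zeta\cos\phi_j+\zeta^2=(1-\zeta e^{i\phi_j})(1-\zeta e^{-i\phi_j})$ has modulus $4|x-y_j|/a$. Its argument is $\theta$ if $x<y_j$ and $\theta-\pi$ if $x>y_j$. Consequently

$$
\operatorname{Im}G(e^{i\theta})=(4/a)^{\alpha+\beta(N-\ell)}\,v_y(x).
$$

We may take $q$ real. Use $dx=\tfrac a2\sin\theta\,d\theta$, $\ x=a(2-\zeta-\zeta^{-1})/4$ and $-i\sin\theta=(1-\zeta^2)/(2\zeta)$. The integral in the lemma is then a constant multiple of

$$
\int_0^\pi\operatorname{Re}\Phi(e^{i\theta})\,d\theta,\qquad \Phi(\zeta)=G(\zeta)\,\frac{1-\zeta^2}{2\zeta}\;q\Big(\frac a4(2-\zeta-\zeta^{-1})\Big).
$$

The function $\Phi$ is analytic in the disc and vanishes at $0$, because $L-1-\deg q\ge1$. It is bounded by a multiple of $|1-\zeta|^{2\alpha+1}$, with $2\alpha+1>-1$, so it belongs to the Hardy class $H^1$. Its integral over the circle is therefore zero. Since $\operatorname{Re}\Phi(e^{i\theta})$ is even in $\theta$, the integral over the upper half is zero as well. $\square$

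The phase $e^{-i\pi\beta n_y(x)}$ turns the non-analytic factor $\prod_j|x-y_j|^\beta$ into the boundary value of an analytic function. For this reason the lemma holds for every $\beta$, and it requires no estimate on the positions of the $y_j$.

## 5. The deformed ensembles

For a finite configuration $y$ put

$$
\chi_N(y)=\exp\Big(-\sum_j\frac1{1+y_j}\Big)\,\min\big\{1,(\min_jy_j-1)_+\big\}\;1_{\{\max_jy_j<a\}} . \tag{5.1}
$$

Thus $\chi_N(y)=0$ unless all the $y_j$ lie in $(1,a)$. For a subset $I\subset\{1,\dots,N\}$ let $x_I=(x_i)_{i\in I}$, and let $y^I$ be the remaining eigenvalues. Our deformation is

$$
h_N(x)=c\sum_{|I|=\ell}\chi_N(y^I)\,|\Delta(x_I)|^{2K-\beta}\prod_{i\in I}\operatorname{Im}\big[g_N(x_i)\,e^{-i\pi\beta n_{y^I}(x_i)}\big], \tag{5.2}
$$

where the constant $c>0$ is chosen below.

**Boundedness.** We have $0\le2K-\beta<2$ and $|x_i-x_j|\le(1+x_i)(1+x_j)$. Hence $|\Delta(x_I)|^{2K-\beta}\le\prod_{i\in I}(1+x_i)^{2\ell-2}$. Also $\chi_N(y^I)\le e^{\ell-u(1)}$. By (4.2), the term indexed by $I$ in the sum (5.2) is at most

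$$
C\,e^{-u(1)}\prod_{i\in I}(1+x_i)^{-2} \tag{5.3}
$$

in absolute value, with $C$ independent of $N$. The whole sum is therefore at most $Cu(1)^\ell e^{-u(1)}$, which is bounded. We fix $c$, independently of $N$, so that $|h_N|\le1/2$.

**The partition functions.** Let $\varphi$ be a symmetric function which is bounded on $[0,a]^N$. All subsets $I$ contribute equally to $E[h_N\varphi]$. Writing $t=x_I$ and using (4.3), we get

$$
E[h_N\varphi]=C_N\int dy\;\chi_N(y)\,|\Delta(y)|^\beta\prod_jw(y_j)\int dt\;\Delta(t)^{2K}\prod_{i=1}^\ell v_y(t_i)\;\varphi(t,y) \tag{5.4}
$$

for a constant $C_N$. The factor $|\Delta(t)|^{2K-\beta}$ in (5.2) has turned $|\Delta(t)|^\beta$ into a polynomial.

Now let $\varphi=\prod_jF(x_j)/Q(x_j)$. Here $F$ is the product of at most $\Lambda N$ quark factors $x+m_f^2$, and $Q$ is the product of $s\le\ell-1$ ghost factors $x+M_g^2$. The polynomial $t^{\ell-1-s}Q(t)$ is monic of degree $\ell-1$. We may therefore write one of the Vandermonde factors in (5.4) as

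$$
\Delta(t)=\det\big[\,1,\ t_i,\ \dots,\ t_i^{\ell-2},\ t_i^{\ell-1-s}Q(t_i)\,\big]_{i=1}^\ell . \tag{5.5}
$$

Expand this determinant. In each term, one variable $t_i$ carries the last column, which cancels the ghost denominator $Q(t_i)$. As a function of that variable, the integrand is $v_y(t_i)$ times a polynomial of degree at most

$$
\Lambda N+2K(\ell-1)\le L-2 .
$$

By Lemma 2 the term integrates to zero. So $E[h_N\varphi]=0$.

The case $\varphi=1$ shows that $(1+h_N)P_N$ is a probability law. The general case shows that it matches $P_N$ to order $(\Lambda N,\ell-1)$. This proves Theorem 2(i).

## 6. The microscopic limit

Fix $N_f$ and $\mu$. For large $N$ we have $Z'(\mu)=Z(\mu)$, so

$$
P'_{N,\mu}=(1+h_N)\,P_{N,\mu},\qquad E_\mu h_N=0 . \tag{6.1}
$$

**Convergence.** At fixed $x$ we have $N\theta\to\eta=2\sqrt{x/a_0}$. Hence $g_N$ converges locally uniformly to

$$
g(x)=\frac{e^{i\vartheta(x)}}{(1+\eta^2)^{2\ell}},\qquad \vartheta(x)=\Big(\Lambda+\beta+\frac{\beta a_0}{16}\Big)\eta+4\ell\arctan\eta-\pi\alpha . \tag{6.2}
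$$

Define $h$ on infinite sequences by (5.2), with $g$ in place of $g_N$ and without the indicator in (5.1). It obeys the same bounds as $h_N$, and it does not depend on $N_f$ or $\mu$.

We claim that $(x,h_N(x))$ under $P_{N,\mu}$ converges in law to $(x,h(x))$ under $\mathcal B_\mu$. For strictly ordered eigenvalues, $n_{y^I}(x_i)$ depends only on $I$ and $i$. By Lemma 1(b), the indicator in (5.1) equals $1$ with probability tending to one. By Lemma 1(c), the sum over $I\subset\{1,\dots,J\}$ then converges for each fixed $J$. By (5.3), the remaining terms add up to at most $C'/(1+x_{J+1})$. This is small in probability when $J$ is large, and the claim follows.

Since $h_N$ is bounded, (6.1) shows that $P'_{N,\mu}$ converges to $(1+h)\mathcal B_\mu$, and that

$$
\int h\,d\mathcal B_\mu=0. \tag{6.3}
$$

The correlators converge as well, by the moment bounds of Lemma 1(a). Those of order less than $\ell$ are unchanged, by Theorem 1(i) with $k=\ell-1$.

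**The $\ell$-point correlator.** The phase $\vartheta$ is continuous and strictly increasing. So there is $s_0\in(0,1)$ such that $\operatorname{Im}g$ has a constant nonzero sign on $(0,s_0]$. For a bounded function $\psi\ge0$ supported in $[0,s_0]$, put

$$
D_N=c\,\chi_N(x_{\ell+1},\dots,x_N)\,|\Delta(x_1,\dots,x_\ell)|^{2K-\beta}\prod_{i=1}^\ell\psi(x_i)\operatorname{Im}g_N(x_i).
$$

Let $D$ be the corresponding function of infinite sequences. Whenever $\chi_N(y^I)\neq0$, the function $\psi$ vanishes at every point of $y^I$. It follows that

$$
h_N\sum_{|I'|=\ell}\ \prod_{j\in I'}\psi(x_j)=D_N .
$$

For continuous $\psi$ we obtain

$$
R'_\ell(\psi^{\otimes\ell})-R_\ell(\psi^{\otimes\ell})=\ell!\,E_\mu D_N\longrightarrow\ell!\int D\,d\mathcal B_\mu . \tag{6.4}
$$

The function $D$ never changes sign. If $\psi>0$ on some interval, then $D\ne0$ with positive probability, by Lemma 1(d). So the limit in (6.4) is not zero.

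**The smallest eigenvalue.** Take $\psi=1_{[0,s]}$, where $0<s\le s_0$ is not an atom of any $x_j$ under $\mathcal B_\mu$. Apply (5.4) to $\prod_j(1-\psi(x_j))$ multiplied by the dynamical determinants.

On the support of $\chi_N$ the factors $1-\psi(y_j)$ equal $1$. Expand $\prod_{i=1}^\ell(1-\psi(t_i))$. Any term in which some $\psi(t_i)$ is absent integrates to zero over that $t_i$, by Lemma 2. Only the full product remains, so

$$
P'_{N,\mu}(x_1>s)-P_{N,\mu}(x_1>s)=(-1)^\ell E_\mu D_N\longrightarrow(-1)^\ell\int D\,d\mathcal B_\mu\ne0 . \tag{6.5}
$$

This completes the proof of Theorem 2(ii).

**The sum rules.** Let

$$
H=\prod_f\prod_j(1+\mu_f^2/x_j)^{-1}.
$$

In Appendix B we show that $\mathcal B_0=H\,\mathcal B_\mu\big/\int H\,d\mathcal B_\mu$. By (6.3), the left-hand side of (2.5) therefore equals $1/\int H\,d\mathcal B_\mu$. At finite $N$ we have $Z(\mu)/Z(0)=1/E_\mu H$, and this converges to the same number by Lemma 1(c). Theorem 2 is proved. $\square$

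**Proof of Theorem 1(iii).** There are $\Lambda\ge1$ and a subsequence along which $n_N\le\Lambda N$. Along it use the ensembles of Theorem 2, and otherwise use $P_N$. Since $k\le\ell-1$, these ensembles match to order $(n_N,k)$. Equations (6.4) and (6.5) give the conclusion. $\square$

## 7. Discrete spectra for $\beta=1$, $\beta=2$ and $\beta=4$

The deformation (5.2) changes probabilities by a bounded factor. Without ghosts, the three physical classes allow much larger changes. Let $j_{\alpha,1}<j_{\alpha,2}<\dots$ be the positive zeros of the Bessel function $J_\alpha$.

**Theorem 3.** *Let $\alpha>-1$ and $n_N=o(N)$. There are ensembles matching $P_N$ to order $(n_N,0)$ with the following properties.*

*(a) For $\beta=2$, in the quenched theory, $\xi_i\to j_{\alpha,i}$ in probability for every $i$.*

*(b) For $\beta=4$, all the $\xi_j$ lie in a deterministic set whose $i$-th point converges to $j_{\alpha,i}/2$.*

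*(c) For $\beta=1$ and $N$ odd, $\xi_2,\xi_4,\dots$ lie in a deterministic set whose $i$-th point converges to $j_{2\alpha+2,i}$.*

*Parts (b) and (c) remain true with dynamical flavors of any masses.*

*Proof.* We use the Mehler–Heine formula [14, Theorem 8.1.3],

$$
n^{-\alpha}L_n^{(\alpha)}(t/n)\longrightarrow t^{-\alpha/2}J_\alpha(2\sqrt t),
$$

which holds locally uniformly. It implies that the $i$-th zero of $L_n^{(\alpha)}$ is asymptotic to $j_{\alpha,i}^2/(4n)$.

Let $\beta=2$ or $4$. The integrand $\Delta(x)^\beta\prod_jF(x_j)$, with $\deg F\le n_N$, has degree at most $\beta(N-1)+n_N$ in each variable. Replace $w(x)\,dx$ in (2.1) by its Gauss quadrature with

$$
N_*=\big\lceil(\beta(N-1)+n_N+1)/2\big\rceil
$$

nodes. The quadrature has positive weights and is exact up to degree $2N_*-1$, so the new ensemble matches to order $(n_N,0)$. The nodes $t_i$ are the zeros of $L^{(\alpha)}_{N_*}(\kappa x)$, and $\sqrt{t_i}\to2j_{\alpha,i}/\beta$. This proves (b).

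For $\beta=2$ the new ensemble is determinantal, with the same orthonormal polynomials $p_n$, $n<N_*$, as the weight $w$. The quadrature weight at $t_i$ is $1/\sum_{n<N_*}p_n(t_i)^2$. So the node $t_i$ is empty with probability

$$
\frac{\sum_{N\le n<N_*}p_n(t_i)^2}{\sum_{n<N_*}p_n(t_i)^2}.
$$

Up to a common factor, $p_n(x)^2=L_n^{(\alpha)}(\kappa x)^2\,n!/\Gamma(n+\alpha+1)$. By the Mehler–Heine formula, each term of the numerator is then $O(N^\alpha)$. The terms with $\delta N\le n\le2\delta N$, for a small fixed $\delta$, show that the denominator is at least of order $N^{\alpha+1}$. Since $N_*-N=o(N)$, every fixed node is occupied with probability tending to one. This proves (a).

For $\beta=1$ and $N=2N'+1$ we use the decimation of Forrester and Rains [17]. Under $P_N$, the even-numbered eigenvalues $y_1,\dots,y_{N'}$ have density proportional to

$$
\Delta(y)^4\prod_jy_j^{2\alpha+2}e^{-2\kappa y_j}.
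$$

Given these, the odd-numbered eigenvalues are distributed as the solutions $x$ of

$$
1=\frac{\gamma_0}{x}+\sum_{j=1}^{N'}\frac{\gamma_j}{x-y_j}. \tag{7.1}
$$

Here the $\gamma_j$ are independent Gamma variables of rate $\kappa$, with shape $\alpha+1$ for $j=0$ and shape $2$ otherwise. Both statements follow by changing variables from the $\gamma_j$ to the solutions. The Jacobian is a Cauchy determinant, and the resulting conditional density is proportional to

$$
\frac{\Delta(x)\prod_ix_i^\alpha e^{-\kappa x_i}\prod_{i,j}|x_i-y_j|}{\Delta(y)^3\prod_jy_j^{\alpha+2}e^{-\kappa y_j}},
$$

with a constant independent of $y$.

Clearing denominators in (7.1) shows that the characteristic polynomial of the odd eigenvalues is affine in each $y_j$. After averaging over the $\gamma_j$, a product of at most $n_N$ full determinants is therefore a polynomial of degree at most $2n_N$ in each $y_j$.

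Now replace the weight $y^{2\alpha+2}e^{-2\kappa y}dy$ by its Gauss quadrature with $2N'-1+n_N$ nodes, and keep the rule (7.1). The partition functions with at most $n_N$ quarks are unchanged. The square root of the $i$-th node converges to $j_{2\alpha+2,i}$, which proves (c). Finally, dynamical determinants do not enlarge the support of an ensemble. $\square$

## 8. Conclusions

We have determined when exact agreement of partition functions forces the microscopic spectrum of the chiral Gaussian ensembles. With a fixed number $k$ of ghosts and $O(N)$ quarks, the correlators of order at most $k$ are fixed. Each higher correlator can be changed, and so can the law of the smallest eigenvalue. When the number of quarks divided by $N$ tends to infinity, the whole microscopic spectrum is fixed. This holds for every $\beta>0$, every topological charge and arbitrary dynamical masses.

Three consequences follow. First, the formulas that express correlators through quarks of imaginary mass use the logarithmic-gas structure in an essential way, since our ensembles have the same partition functions and different correlators. Second, no continuation in the number of flavors can be justified from the microscopic integer-flavor partition functions alone. At $\beta=2$ these are even compatible with a quenched spectrum that does not fluctuate at all. Third, the partially quenched method uses the least possible number of ghosts, however many ordinary quarks one adds at fixed $N_f$: an $\ell$-point function needs $\ell$ of them.

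Our ensembles were not required to come from a local gauge action. A derivation of the random matrix spectrum for QCD must use some further property of this kind, or else partition functions with unboundedly many ghosts.

## Appendix A. Moments and tails

**Proof of Lemma 1(a).** Write $u=u(z)$ and $u_2=\sum_jz^2/(x_j+z)^2$, so that $0\le u_2\le u$. For an integer $p\ge0$, integrate by parts under $P_{N,\mu}$ with the vector field whose $j$-th component is $u^p\,zx_j/(x_j+z)$. There is no boundary term, because $\alpha>-1$ and $\beta>0$. We obtain

$$
E_\mu u^p\Big[\frac\beta2(u^2-u_2)+u_2+\alpha u+\sum_{j,f}\frac{z}{x_j+z}\,\frac{x_j}{x_j+\mu_f^2}\Big]
=\kappa z\,E_\mu u^p(N-u)+p\,E_\mu u^{p-1}\sum_j\frac{z^2x_j}{(x_j+z)^3}.
$$

The mass term is nonnegative, the last sum is at most $u$, and $\kappa N=\beta/8$. Hence

$$
\frac\beta2E_\mu u^{p+2}\le\Big(\frac\beta2+1\Big)E_\mu u^{p+1}+\Big(p+\frac{\beta z}8\Big)E_\mu u^p .
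$$

By Hölder's inequality, $A=\|u\|_{p+2}$ satisfies $A^2\le(1+2/\beta)A+2p/\beta+z/4$. This gives the bound. $\square$

**Proof of Lemma 1(b).** Put $x=N^2s$. Up to a constant, the weight becomes

$$
W(s)=s^\alpha e^{-\beta Ns/8}\prod_f(s+\mu_f^2/N^2).
$$

Let $I_n$ be the integral of $|\Delta|^\beta\prod W$ over $(0,\infty)^n$. The density of the largest point is at most $NW(s)s^{\beta(N-1)}I_{N-1}/I_N$.

For every real $y$ we have $\int_1^2\log|s-y|\,ds\ge-1-\log2$. By Jensen's inequality, for large $N$,

$$
\frac{I_N}{I_{N-1}}\ge\inf_y\int_1^2W(s)\prod_{j=1}^{N-1}|s-y_j|^\beta ds\ge e^{-C_\beta N},
$$

where $C_\beta$ depends only on $\beta$. So there is $a_0=a_0(\beta)$ such that, for large $N$, the density is at most $e^{-\beta Ns/12}$ for all $s\ge a_0$. Integrating gives the claim. $\square$

## Appendix B. The massive Gaussian limit

We use two published results. The first is the theorem of Ramírez and Rider [18]: for every $\beta>0$ and every exponent $\alpha>-1$, the ensemble (2.1) converges to a law $\mathcal B^{(\alpha)}$ on sequences $0<x_1<x_2<\dots<\infty$. The second is the FKG inequality [19]: under a log-supermodular density, increasing functions are positively correlated. The ordered density (2.1) is log-supermodular, as is also noted in [20].

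**Proof of Lemma 1(c).** The dynamical determinants are increasing in each $x_j$. By the FKG inequality, $P_{N,\mu}(x_1\le\delta)\le P_N(x_1\le\delta)$. By [18], this is small for small $\delta$, uniformly in large $N$. Lemma 1(a) gives, for $R\ge1$,

$$
P_{N,\mu}(x_J\le R)\le\frac{2E_\mu u(R)}J,\qquad E_\mu\sum_{x_j>R}\frac1{x_j}\le\frac{2E_\mu u(R)}R\le\frac C{\sqrt R}.
$$

Thus $\sum_{j>J}1/x_j$ is small in probability for large $J$, uniformly in $N$.

Let $\mathcal Q$ be a limit point of $P_{N,\mu}$ in the compact space $[0,\infty]^{\mathbb N}$. The estimates above show that $x_1>0$ and $\sum_j1/x_j<\infty$ under $\mathcal Q$. They also show that the sums in Lemma 1(c) converge jointly with the eigenvalues.

In particular this applies to $\log H$, where $H=\prod_{f,j}(1+\mu_f^2/x_j)^{-1}$. So $0<H\le1$ almost surely under $\mathcal Q$. At finite $N$, reweighting $P_{N,\mu}$ by $H$ gives (2.1) with exponent $\alpha+N_f$. In the limit,

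$$
\frac{H\,\mathcal Q}{\int H\,d\mathcal Q}=\mathcal B^{(\alpha+N_f)}=\mathcal B_0 .
$$

This identifies $\mathcal Q$ uniquely, and we call it $\mathcal B_\mu$. It has the same null sets as $\mathcal B_0$, so its points are finite and distinct. $\square$

**Proof of Lemma 1(d).** In the ensemble (2.1) with any exponent $\alpha'>-1$, shifting all variables by $3$ gives

$$
P(x_1>3)=e^{-3\kappa N}E\prod_j(1+3/x_j)^{\alpha'}\ge e^{-3\beta/8}\,E\exp\Big(-3\sum_j1/x_j\Big).
$$

By part (c), the right-hand side has a positive limit. Hence $\mathcal B_0(x_1\ge3)>0$, and the same is true for $\mathcal B_\mu$. It follows that for some $R$ the event

$$
2<x_{\ell+1}<R,\qquad\sum_{j>\ell}1/x_j<R
$$

has $P_{N,\mu}$-probability bounded below for large $N$.

On this event, condition on the $x_j$ with $j>\ell$. The first $\ell$ eigenvalues then have density proportional to

$$
|\Delta(t)|^\beta\prod_{i=1}^\ell\Big[t_i^\alpha\prod_f(t_i+\mu_f^2)\Big]\;\prod_{i=1}^\ell\Big[e^{-\kappa t_i}\prod_{j>\ell}(1-t_i/x_j)^\beta\Big]
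$$

on $0<t_1<\dots<t_\ell<x_{\ell+1}$. Each bracket in the second product is at most $1$, and it is at least $e^{-\kappa-2\beta R}$ when $t_i\le1$. So the conditional probability of $J_1\times\dots\times J_\ell$ is bounded below, uniformly in $N$. The event in (d) is closed, so the lower bound passes to the limit. $\square$

## References

[1] F. Abild-Pedersen and G. Vernizzi, *On the microscopic spectra of the massive Dirac operator for chiral orthogonal and chiral symplectic ensembles*, hep-th/0104028.

[2] H. Leutwyler and A. Smilga, Phys. Rev. D 46 (1992) 5607.

[3] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A 560 (1993) 306; J. J. M. Verbaarschot, Phys. Rev. Lett. 72 (1994) 2531.

[4] M. A. Halasz and J. J. M. Verbaarschot, Phys. Rev. D 52 (1995) 2563.

[5] T. Nagao and S. M. Nishigaki, Phys. Rev. D 62 (2000) 065006, and hep-th/0003009; G. Akemann and E. Kanzieper, Phys. Rev. Lett. 85 (2000) 1174.

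[6] P. Deift, D. Gioev, T. Kriecherbauer and M. Vanlessen, J. Stat. Phys. 129 (2007) 949.

[7] B. Rider and P. Waters, *Universality of the stochastic Bessel operator*, arXiv:1610.01637.

[8] B. Eichinger, M. Lukić and H. Woracek, *Necessary and sufficient conditions for universality limits*, arXiv:2409.18045.

[9] P. H. Damgaard, *Dirac operator spectra from finite-volume partition functions*, Phys. Lett. B 424 (1998) 322.

[10] G. Akemann and P. H. Damgaard, *Microscopic spectra of Dirac operators and finite-volume partition functions*, Nucl. Phys. B 528 (1998) 411.

[11] J. J. M. Verbaarschot and M. R. Zirnbauer, *Critique of the replica trick*, J. Phys. A 18 (1985) 1093.

[12] E. Kanzieper, Phys. Rev. Lett. 89 (2002) 250201; K. Splittorff and J. J. M. Verbaarschot, Phys. Rev. Lett. 90 (2003) 041601.

[13] J. C. Osborn, D. Toublan and J. J. M. Verbaarschot, Nucl. Phys. B 540 (1999) 317; P. H. Damgaard, J. C. Osborn, D. Toublan and J. J. M. Verbaarschot, Nucl. Phys. B 547 (1999) 305.

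[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] T. Tao, *The alternative hypothesis for unitary matrices*, blog post, 2019; J. C. Lagarias and B. Rodgers, *Higher correlations and the alternative hypothesis*, Q. J. Math. 71 (2020) 257.

[16] B. Rodgers and H. S. Vallabhaneni, *Autocorrelations of characteristic polynomials for the Alternative Circular Unitary Ensemble*, Glasgow Math. J. 66 (2024).

[17] P. J. Forrester and E. M. Rains, *Interrelationships between orthogonal, unitary and symplectic matrix ensembles*, MSRI Publ. 40 (2001) 171; Probab. Theory Related Fields 131 (2005) 1.

[18] J. A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Commun. Math. Phys. 288 (2009) 887.

[19] S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.

[20] J. Baslingker, M. Krishnapur and M. Madiman, *Log-concavity in one-dimensional Coulomb gases and related ensembles*, arXiv:2412.15116.
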